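# Which Matrix Functions Can Be Approximated Nearly Optimally with Bounded Delay?

Claude

*Autonomous unpublished manuscript*

## Abstract

For rational functions $f$ with real poles outside the spectral interval, Amsel, Chen, Greenbaum, Musco and Musco proved that the Lanczos approximation to $f(\mathbf A)\mathbf b$ (Lanczos-FA) is within a constant factor of the best Krylov approximation from a bounded number of iterations earlier. We determine exactly which continuous functions on a compact interval admit such a guarantee, for real symmetric matrices in exact arithmetic. Our main result is a lower bound for every deterministic algorithm that accesses $\mathbf A$ through matrix-vector products. A guarantee with factor $C$ and delay $s$ forces all divided differences of $f$ to satisfy a Markov inequality with constant $O(B^2)$, where $B=C(s+1)$. Conversely, any uniform Markov inequality makes Lanczos-FA nearly optimal. Moreover, if any such algorithm achieves $(C,s)$, then Lanczos-FA achieves factor $1$ with delay $O(B^3\log^2(2B))$. Among functions analytic on the interval, the criterion holds for all holonomic functions and all meromorphic functions with a pole. It fails for an explicit entire function, for which not even a constant multiple of the number of iterations is enough.

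## 1 Introduction

Let $\mathbf A$ be a real symmetric matrix with eigenvalues in a compact interval $\mathcal I$, and let $f:\mathcal I\to\mathbb R$ be continuous. Vectors of the form $f(\mathbf A)\mathbf b$ are needed to sample Gaussians, to integrate differential equations, and to apply spectral filters. They are usually computed with the Lanczos method for matrix functions (Lanczos-FA).

Amsel, Chen, Greenbaum, Musco and Musco [1] observed that this general purpose method often beats algorithms designed for a single function. They proved that it is nearly optimal for a class of rational functions, and asked to which other functions the result extends. We answer this question for guarantees of the form they proved. The answer does not depend on the algorithm: a deterministic special purpose method has such a guarantee only if Lanczos-FA has one too.

### 1.1 Krylov methods and matrix-vector algorithms

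Let the columns of $\mathbf Q$ be an orthonormal basis of $\operatorname{span}\{\mathbf b,\mathbf A\mathbf b,\dots,\mathbf A^{k-1}\mathbf b\}$, and let $\mathbf T=\mathbf Q^{\mathsf T}\mathbf A\mathbf Q$. Using $k$ products with $\mathbf A$, Lanczos-FA returns
$$\mathsf{lan}_k(f):=\mathbf Qf(\mathbf T)\mathbf Q^{\mathsf T}\mathbf b .$$
It is exact if $f$ is a polynomial of degree less than $k$, or if the Krylov subspace is invariant under $\mathbf A$ [14].

By an *algorithm* we mean any deterministic procedure that is given $f$, $\mathcal I$, $k$ and $\mathbf b$, multiplies $\mathbf A$ by at most $k$ adaptively chosen vectors, and returns a vector $\mathsf{alg}_k$. Neither the queries nor the output need lie in the Krylov subspace. Arithmetic is exact.

### 1.2 Near optimality with bounded delay

The benchmark is the error of the best approximation from the $m$th Krylov subspace,
$$\mathsf{opt}_m:=\min_{\deg p<m}\|f(\mathbf A)\mathbf b-p(\mathbf A)\mathbf b\|_2 .$$

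**Definition 1.** Let $C\ge1$ and let $s\ge0$ be an integer. An algorithm is *$(C,s)$-optimal for $f$ on $\mathcal I$* if
$$\|f(\mathbf A)\mathbf b-\mathsf{alg}_k\|_2\le C\cdot\mathsf{opt}_{k-s}$$
for all $k>s$, all real symmetric $\mathbf A$ of any dimension with spectrum in $\mathcal I$, and all real $\mathbf b$. We call $C$ the *prefactor* and $s$ the *delay*.

The parameters may depend on $f$ and $\mathcal I$, but not on $k$, $\mathbf A$ or $\mathbf b$. Such an algorithm therefore benefits from clustered or isolated eigenvalues whenever the best Krylov approximation does. The definition in [1] also permits a weaker guarantee, which compares with polynomials of degree less than $ck$ for a fixed $c>0$. Our characterization concerns bounded delay, while our counterexample also rules out this weaker form.

### 1.3 Existing guarantees and lower bounds

Suppose $f$ is rational of type $(p,q)$, with real poles outside $\mathcal I$. Theorem 4 of [1] gives Definition 1 for Lanczos-FA with $s=\max\{p,q-1\}$, and with a prefactor that can be exponential in $q$. The Lanczos-OR method [4] has a guarantee of the same form.

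Suppose instead that $f(x)$ or $f(x)/x$ is a Stieltjes function and $\mathcal I=[1,\kappa]$. Schweitzer [15] showed that Lanczos-FA is $(1+\kappa^2,0)$-optimal. Chen and Persson [5] lowered the prefactor to $\frac12(\kappa^{1/2}+\kappa^{-1/2})$. For the exponential, Druskin, Greenbaum and Knizhnerman [8] proved a related bound that involves a maximum over time. We know of no published characterization of the functions satisfying Definition 1.

Chen and Persson also show that their constant is sharp. In the Euclidean norm, that lower bound concerns Lanczos-FA, the function $1/x$, and zero delay. Lower bounds for general matrix-vector algorithms, such as [7], concern worst-case error rather than the ratio to $\mathsf{opt}_m$ on each instance.

### 1.4 Our contributions

In Section 2, we give a lower bound on $C(s+1)$ for every algorithm and every continuous function (Theorem 3). We then show that it is the only obstruction to near optimality with bounded delay, and that any algorithm's guarantee transfers to Lanczos-FA with polynomial loss (Theorem 4). In Section 3, we verify the resulting criterion for holonomic functions and for meromorphic functions with a pole, provided they are analytic on $\mathcal I$ (Theorem 6). In Section 4, we construct an entire function for which every algorithm fails (Theorem 7). Full proofs are in the appendices.

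## 2 A lower bound and its converse

Given nodes $x_1,\dots,x_m\in\mathcal I$, let $p$ be the polynomial of degree less than $m$ that interpolates $f$ there. Then
$$f-p=\omega g,\qquad \omega(x):=\prod_{i=1}^m(x-x_i),\qquad g(x):=f[x_1,\dots,x_m,x], \tag{1}$$
where brackets denote divided differences. For $m=0$ we have $g=f$. We write $\|g\|_S:=\sup_S|g|$ for a set $S$.

**Definition 2.** For $f\in C^\infty(\mathcal I)$, let $\mathcal G(f)$ be the set of all functions $g$ in (1), over all $m\ge0$ and all nodes, with repetitions allowed. The *Markov constant* of $f$ is
$$\Gamma(f):=\frac{|\mathcal I|}{2}\,\sup_{g\in\mathcal G(f)}\frac{\|g'\|_{\mathcal I}}{\|g\|_{\mathcal I}},$$
where $0/0:=0$. If $f\notin C^\infty(\mathcal I)$, we set $\Gamma(f)=\infty$.

For a polynomial of degree $n$, Markov's inequality gives $\Gamma(f)\le n^2$. So $\sqrt{\Gamma(f)}$ can be viewed as the effective degree of what remains of $f$ after interpolation.

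Let $\mathcal E_\delta$ be the closed Bernstein ellipse of $\mathcal I$ with parameter $e^\delta$. For $\mathcal I=[-1,1]$, it is $\{\cos\varphi:|\operatorname{Im}\varphi|\le\delta\}$.

**Theorem 3.** *Let $f$ be continuous on $\mathcal I$, and suppose some algorithm is $(C,s)$-optimal for $f$. Put $B=C(s+1)$ and $\delta=1/(16000B)$. Then*
$$\Gamma(f)\le 80000\,B^2 .$$
*Furthermore, every $g\in\mathcal G(f)$, including $f$ itself, extends analytically to $\mathcal E_\delta$ with $\|g\|_{\mathcal E_\delta}\le2\|g\|_{\mathcal I}$.*

**Theorem 4.** *For $f$ continuous on $\mathcal I$, the following are equivalent.*

* *(a) Some algorithm is $(C,s)$-optimal for $f$, for some $C$ and $s$.*
* *(b) Lanczos-FA is $(1,s')$-optimal for $f$, for some $s'$.*
* *(c) $\Gamma(f)<\infty$.*

*If (a) holds and $B=C(s+1)$, then (b) holds with $s'\le KB^3\log^2(2B)$, where $K$ is an absolute constant.*

We prove these theorems in Appendices A and B. The bound on $s'$ involves neither $f$ nor $\mathcal I$. For example, suppose a special purpose method has prefactor and delay polynomial in a condition number or a time step. Then Lanczos-FA has prefactor $1$ with a delay polynomial in the same quantity.

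### 2.1 Proof sketch

First take $k=s+1$, so that the algorithm competes with multiples of $\mathbf b$. An adversary can answer its queries while revealing only the moments $\mathbf b^{\mathsf T}\mathbf A^j\mathbf b$ with $j\le2s+2$.

Suppose $f$ has a peak of height $1$ and width $\eta$. In one instance, put $\mathbf b$ on an eigenvalue at the top of the peak. In another, split $\mathbf b$ between the two nearby points where $f=1/2$. Adding spectral mass $O(k^2\eta^2)$ elsewhere makes the moments agree. The correct answers are then $\mathbf b$ and $\mathbf b/2$, up to errors $O(k\eta)$, but the algorithm returns the same vector for both. Hence $\eta=\Omega(1/B)$.

To reach divided differences, we add $m$ eigenvalues of very large weight and allow $m$ more products. In the limit, the extra eigenvalues use up the extra products, and the same argument applies to $g=f[x_1,\dots,x_m,\cdot\,]$. So no member of $\mathcal G(f)$ has a narrow peak. Since $\mathcal G(f)$ is closed under difference quotients, this bounds derivatives of every order.

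For the converse, the optimal polynomial interpolates $f$, so its error has the form $\omega g$. We construct a polynomial $v$, of degree bounded independently of $m$, with $|g-v|\le|g|/4$ on all of $\mathcal I$. This pointwise bound holds at the eigenvalues of both $\mathbf A$ and $\mathbf T$, which is enough to control Lanczos-FA. Chen and Persson [5] also use (1), with nodes at the Ritz values, in a setting where $g$ has constant sign. Here $g$ may have zeros, and $v$ must reproduce them.

### 2.2 Implications for specific functions

**Corollary 5.** *Let $\kappa\ge2$ and $q,t,\beta>0$. Every $(C,s)$-optimal algorithm obeys the following bounds, with absolute implied constants.*

| $f(x)$ | $\mathcal I$ | $C(s+1)$ |
|---|---|---|
| $x^{-q}$ | $[1,\kappa]$ | $\Omega(\sqrt{q\kappa})$ |
| $e^{-tx}$ | $[0,1]$ | $\Omega(\sqrt t)$ |
| $\sqrt x$ or $\log x$ | $[1,\kappa]$ | $\Omega(\sqrt\kappa)$ |
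| $1/(1+e^{\beta x})$ | $[-1,1]$ | $\Omega(\beta)$ |
| $\cos(tx)$ | $[-1,1]$ | $\Omega(t)$ |

*Proof.* We apply Theorem 3. In the first two rows, taking $g=f$ gives $\Gamma(f)\ge q(\kappa-1)/2$ and $\Gamma(f)\ge t/2$. In the next two, $\mathcal E_\delta$ must exclude the singularities $0$ and $i\pi/\beta$, so $\delta\le2/\sqrt{\kappa-1}$ and $\delta\le\pi/\beta$ respectively. In the last row, evaluating at $i\sinh\delta$ gives $\cosh(t\sinh\delta)\le2$. ∎

The first row is the growth rate seen numerically for Lanczos-FA in [1, Section 4.1]. It holds for every algorithm, and a delay can lower the bound on the prefactor only by the factor $s+1$. For $1/x$ and $x^{\pm1/2}$, the upper bound of [5] has $C(s+1)=O(\sqrt\kappa)$. So for these functions Lanczos-FA minimizes $C(s+1)$ among all algorithms, up to a constant, and the exponent $2$ in Theorem 3 is sharp.

Theorem 3 also rules out bounded delay for every non-analytic function, including smooth cutoff functions.

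## 3 Near optimality for holonomic and meromorphic functions

A function is *holonomic* if it satisfies a nontrivial homogeneous linear differential equation with polynomial coefficients.

**Theorem 6.** *Let $f$ be real on $\mathcal I$ and analytic in a neighborhood of $\mathcal I$. Suppose that either*

* *(i) $f$ is holonomic, or*
* *(ii) $f$ is meromorphic in $\mathbb C$ and has at least one pole.*

*Then $\Gamma(f)<\infty$. Hence Lanczos-FA is $(1,s)$-optimal for some $s$ depending only on $f$ and $\mathcal I$.*

Class (i) contains the rational functions, including those with complex poles, a case raised in [1, Section 5]. It also contains algebraic functions, real powers, logarithms, exponentials, sines and cosines, Gaussians, the error function, and Bessel functions. It is closed under sums and products. Class (ii) contains $\tanh$ and the Fermi–Dirac function. Since $\mathbf A$ and $\mathbf b$ are real, treating real and imaginary parts separately also covers $e^{it\mathbf A}\mathbf b$.

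We prove the theorem in Appendix C. For (i), applying the differential operator to $f-P$, where $P$ is a polynomial, leaves a polynomial of degree at most $\deg P+O(1)$. A complex version of Rolle's theorem then shows that $f-P$ has at most $\deg P+O(1)$ zeros near $\mathcal I$. By (1), every nonconstant $g\in\mathcal G(f)$ takes each value $O(1)$ times there, and this implies a Markov inequality. The proof uses compactness and does not give an explicit delay.

## 4 A hard entire function

Analyticity alone is not enough. Let $T_n$ denote the Chebyshev polynomial of degree $n$.

**Theorem 7.** *Let $\mathcal I=[-1,1]$ and*
$$f(x)=\sum_{j\ge1}e^{-(j!)^2}\,T_{j!}(x).$$
*Then $f$ is entire. For every algorithm and every $j\ge3$, there is an instance with $\mathsf{opt}_{(j-1)!+1}=0$ on which the output after $k=j!/2-1$ products is not exact. In particular, for every $C<\infty$ and $c>0$, the guarantee*
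$$\|f(\mathbf A)\mathbf b-\mathsf{alg}_k\|_2\le C\min_{\deg p<ck}\|f(\mathbf A)\mathbf b-p(\mathbf A)\mathbf b\|_2$$
*fails for infinitely many $k$.*

The proof is in Appendix D. Lacunary series are a standard way to produce functions that meet polynomials unusually often; see [6, 9] for this phenomenon. The example shows that the pole in Theorem 6(ii) is needed. By that theorem, Lanczos-FA is nearly optimal for $f(x)+1/(x-2)$ and for $1/(x-2)$, although no algorithm is nearly optimal for their difference.

## 5 Outlook

**The cost of using Lanczos-FA.** The delay in Theorem 4 is cubic in $B$, up to logarithms. It must be at least linear: $1/x$ admits $B=O(\sqrt\kappa)$, while prefactor $1$ requires $s+1=\Omega(\sqrt\kappa)$. We do not know the right exponent.

**Growing delay.** We have not characterized the functions that admit a guarantee with a fixed $c<1$. Theorem 7 shows only that some entire functions do not.

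**Randomization and finite precision.** Our adversary relies on the algorithm being deterministic, and our upper bounds rely on exact arithmetic. It would be interesting to remove either assumption.

## References

[1] N. Amsel, T. Chen, A. Greenbaum, C. Musco, and C. Musco. Nearly optimal approximation of matrix functions by the Lanczos method. *NeurIPS*, 2024. arXiv:2303.03358.

[2] M. Biernacki. Sur les fonctions multivalentes d'ordre $p$. *C. R. Acad. Sci. Paris* 203, 1936.

[3] G. Binyamini, D. Novikov, and S. Yakovenko. Quasialgebraic functions. *Banach Center Publ.* 94, 2011.

[4] T. Chen, A. Greenbaum, C. Musco, and C. Musco. Low-memory Krylov subspace methods for optimal rational matrix function approximation. *SIAM J. Matrix Anal. Appl.* 44, 2023.

[5] T. Chen and D. Persson. Optimal near-optimality bounds for the Lanczos method for matrix functions. arXiv:2608.07160, 2026.

[6] D. Coman and E. A. Poletsky. Overinterpolation. arXiv:math/0611928, 2006.

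[7] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[8] V. Druskin, A. Greenbaum, and L. Knizhnerman. Using nonorthogonal Lanczos vectors in the computation of matrix functions. *SIAM J. Sci. Comput.* 19, 1998.

[9] O. Friedland and Y. Yomdin. $(s,p)$-valent functions. arXiv:1503.00325, 2015.

[10] A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.* 33, 1979.

[11] A. Khovanskii and S. Yakovenko. Generalized Rolle theorem in $\mathbb R^n$ and $\mathbb C$. *J. Dynam. Control Systems* 2, 1996.

[12] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] G. Pólya. On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Trans. Amer. Math. Soc.* 24, 1922.

[14] Y. Saad. Analysis of some Krylov subspace approximations to the matrix exponential operator. *SIAM J. Numer. Anal.* 29, 1992.

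[15] M. Schweitzer. Near instance optimality of the Lanczos method for Stieltjes and related matrix functions. *SIAM J. Matrix Anal. Appl.* 46, 2025.

[16] M. Voorhoeve. On the oscillation of exponential polynomials. *Math. Z.* 151, 1976.

## A Proof of Theorem 3

### A.1 Notation

All statements are invariant under affine changes of variable, so we take $\mathcal I=[-1,1]$ throughout the appendices. Let $\mathcal P_n$ be the real polynomials of degree at most $n$.

Measures are finitely supported in $\mathcal I$, and positive unless called signed. We write $\|u\|_\mu^2=\int u^2\,d\mu$. Two measures *agree on $\mathcal P_n$* if they give each $P\in\mathcal P_n$ the same integral. The *spectral measure* $\mu$ of $(\mathbf A,\mathbf b)$ is defined by $\int u\,d\mu=\mathbf b^{\mathsf T}u(\mathbf A)\mathbf b$, so that $\|u(\mathbf A)\mathbf b\|_2=\|u\|_\mu$.

For a closed interval $H\subseteq\mathcal I$ with midpoint $c_H$ and half-length $\ell_H>0$, put $\chi_H(\varphi)=c_H+\ell_H\cos\varphi$.

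### A.2 Indistinguishable instances

The first lemma is a form of the classical resisting oracle argument [12].

**Lemma 8.** *Fix an algorithm making $k$ products, and let $\mu,\tilde\mu$ agree on $\mathcal P_{2k}$. There are instances $(\mathbf A,\mathbf b)$ and $(\tilde{\mathbf A},\mathbf b)$, with spectra in $\mathcal I$ and spectral measures $\mu$ and $\tilde\mu$, on which the algorithm has the same output. They also satisfy $P(\mathbf A)\mathbf b=P(\tilde{\mathbf A})\mathbf b$ for all $P\in\mathcal P_k$.*

*Proof.* Suppose one of the measures has at most $k$ atoms. Integrating the square of its node polynomial shows that the other is supported on the same atoms. Hence $\mu=\tilde\mu$, and we take the two instances to be equal.

Otherwise, let $\mathbf J$ and $\tilde{\mathbf J}$ be the Jacobi matrices of the measures. They are tridiagonal and have size at least $k+1$. The entries in their first $k$ columns depend only on moments of degree at most $2k$, so these entries coincide.

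Work in a dimension that exceeds both sizes by at least $k$. Fix a unit vector $\mathbf u_1$ and set $\mathbf b=\mu(\mathcal I)^{1/2}\mathbf u_1$. On receiving the $j$th query $\mathbf v_j$, choose a unit vector $\mathbf u_{j+1}$ orthogonal to $\mathbf u_1,\dots,\mathbf u_j,\mathbf v_1,\dots,\mathbf v_j$, and reply with
$$\sum_{i\le j}\ \sum_{l\le j+1}J_{li}\,(\mathbf u_i^{\mathsf T}\mathbf v_j)\,\mathbf u_l .$$
After the last query, extend the orthonormal sequence by vectors orthogonal to all queries. Set
$$\mathbf A=\sum_{l,i}J_{li}\mathbf u_l\mathbf u_i^{\mathsf T},\qquad \tilde{\mathbf A}=\sum_{l,i}\tilde J_{li}\mathbf u_l\mathbf u_i^{\mathsf T}.$$
These have the required spectral measures, and their only other eigenvalue is $0\in\mathcal I$. Since $\mathbf u_i^{\mathsf T}\mathbf v_j=0$ for $i>j$, both matrices are consistent with every reply, so the outputs coincide. Finally, for $j\le k$, the vector $\mathbf J^j\mathbf e_1$ involves only the first $k$ columns of $\mathbf J$. This gives the last claim. ∎

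### A.3 Passing from $f$ to its divided differences

For the rest of this appendix, assume the hypotheses of Theorem 3 and put
$$n=2s+2,\qquad \eta=\frac1{20B}.$$
Since $C\ge1$, we have $(C+1)n\eta\le1/5$.

We do not yet know that $f$ is smooth. So in the next two lemmas, $g=f[x_1,\dots,x_m,\cdot\,]$ has $m\ge0$ distinct nodes in the interior of $\mathcal I$, and is initially defined only away from them.

**Lemma 9.** *Let $\sigma,\tilde\sigma$ be measures that avoid the nodes and agree on $\mathcal P_n$. Then for all real $a,\tilde a$,*
$$|a-\tilde a|\,\sigma(\mathcal I)^{1/2}\le(C+1)\big(\|g-a\|_\sigma+\|g-\tilde a\|_{\tilde\sigma}\big).$$

*Proof.* Let $k=m+s+1$, so that the algorithm competes with $\mathcal P_m$. On an instance with spectral measure $\mu$, its output lies within $(C+1)\|f-p\|_\mu$ of $p(\mathbf A)\mathbf b$, for every $p\in\mathcal P_m$. By Lemma 8 and the triangle inequality, whenever $\mu,\tilde\mu$ agree on $\mathcal P_{2k}$,
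$$\|p-\tilde p\|_\mu\le(C+1)\big(\|f-p\|_\mu+\|f-\tilde p\|_{\tilde\mu}\big)\qquad\text{for all }p,\tilde p\in\mathcal P_m. \tag{2}$$

Consider the functional $P\mapsto\int P\omega^{-2}\,d(\sigma-\tilde\sigma)$ on $\mathcal P_{2k}$. It vanishes on multiples of $\omega^2$, because $2k-2m=n$. It therefore equals $\sum_i(\alpha_iP(x_i)+\beta_iP'(x_i))$ for some real $\alpha_i,\beta_i$. For large $M$, put $x_i^M=x_i+\beta_i/M$ and consider the positive measures
$$\omega^{-2}\sigma+\sum_iM\delta_{x_i}\qquad\text{and}\qquad\omega^{-2}\tilde\sigma+\sum_i(M+\alpha_i)\delta_{x_i^M}.$$
By Taylor expansion, their difference is $O(1/M)$ as a functional on $\mathcal P_{2k}$. Represent this functional by a signed measure on $2k+1$ fixed points, with weights $O(1/M)$. Add its negative part to the first measure and its positive part to the second. The resulting measures $\mu_M,\tilde\mu_M$ agree on $\mathcal P_{2k}$.

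Let $p\in\mathcal P_m$ interpolate $f$ at the $x_i$ and have $x^m$-coefficient $a$. Let $\tilde p_M\in\mathcal P_m$ interpolate $f$ at the $x_i^M$ and have $x^m$-coefficient $\tilde a$. Then $f-p=\omega(g-a)$. Since $f$ is continuous, $\tilde p_M\to p+(\tilde a-a)\omega$ as $M\to\infty$.

Apply (2) to $\mu_M,\tilde\mu_M,p,\tilde p_M$. The heavy atoms contribute nothing to the right side, which therefore tends to $(C+1)(\|g-a\|_\sigma+\|g-\tilde a\|_{\tilde\sigma})$. The left side is at least $\|p-\tilde p_M\|_{\omega^{-2}\sigma}$, which tends to $|a-\tilde a|\,\sigma(\mathcal I)^{1/2}$. ∎

### A.4 Divided differences have no narrow peaks

**Lemma 10.** *The function $g$ extends continuously to $\mathcal I$. For every closed interval $H\subseteq\mathcal I$, there is a real interval of length $\eta$ on which $|g\circ\chi_H|\ge\frac12\|g\|_H$.*

*Proof.* Choose a finite set $Y\subset H$, avoiding the nodes, so dense that $\|P\|_H\le2\|P\|_Y$ for all $P\in\mathcal P_n$. Let $\sigma,\tilde\sigma$ be probability measures on $H$ that avoid the nodes and satisfy
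$$\Big|\int P\,d(\sigma-\tilde\sigma)\Big|\le\varepsilon\|P\|_H\qquad\text{for all }P\in\mathcal P_n.$$
By the Hahn–Banach theorem, $\sigma-\tilde\sigma$ agrees on $\mathcal P_n$ with a signed measure $\nu_+-\nu_-$ on $Y$ of total variation at most $2\varepsilon$. Its total mass is zero, so $\nu_+$ and $\nu_-$ each have mass at most $\varepsilon$. Applying Lemma 9 to $\sigma+\nu_-$ and $\tilde\sigma+\nu_+$ gives
$$|a-\tilde a|\le(C+1)\Big(\|g-a\|_\sigma+\|g-\tilde a\|_{\tilde\sigma}+\sqrt\varepsilon\,\big(\|g-a\|_Y+\|g-\tilde a\|_Y\big)\Big). \tag{3}$$

First take $H=\mathcal I$, $\sigma=\delta_x$, $\tilde\sigma=\delta_y$, $a=g(x)$ and $\tilde a=g(y)$. Markov's inequality allows $\varepsilon=n^2|x-y|$, so
$$|g(x)-g(y)|\le(C+1)n\sqrt{|x-y|}\,\big(2\|g\|_Y+|g(x)|+|g(y)|\big).$$
Fixing $y$ close to a node shows that $g$ is bounded near that node. The same inequality then shows that $g$ is uniformly continuous, so it extends to $\mathcal I$. By continuity, (3) also holds when $\sigma$ or $\tilde\sigma$ has atoms at nodes.

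Now fix $H$ and let $G=\|g\|_H$. We may assume $G>0$ and, by the sign symmetry of (3), that $g(\chi_H(\varphi_0))=G$ for some $\varphi_0$. Suppose the claim fails. By the intermediate value theorem, $g\circ\chi_H$ equals $G/2$ at points $\varphi_-<\varphi_0<\varphi_+$ within distance $\eta$ of $\varphi_0$. Write $\varphi_0=\lambda\varphi_-+(1-\lambda)\varphi_+$, and take
$$\sigma=\delta_{\chi_H(\varphi_0)},\qquad\tilde\sigma=\lambda\delta_{\chi_H(\varphi_-)}+(1-\lambda)\delta_{\chi_H(\varphi_+)}.$$
For $P\in\mathcal P_n$, Bernstein's inequality gives $|(P\circ\chi_H)''|\le n^2\|P\|_H$. The error formula for linear interpolation then allows $\varepsilon=n^2\eta^2/2$. With $a=G$ and $\tilde a=G/2$, inequality (3) yields
$$\frac G2\le(C+1)\frac{n\eta}{\sqrt2}\cdot\frac{7G}2\le\frac{7}{5\sqrt2}\cdot\frac G2<\frac G2,$$
a contradiction. ∎

### A.5 Bounding derivatives and combining

Define $\Delta(\varphi):=\eta(|\sin\varphi|+\eta)/200$.

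**Lemma 11.** *We have $f\in C^\infty(\mathcal I)$. For all $g\in\mathcal G(f)$, closed intervals $H\subseteq\mathcal I$, real $\varphi$, and $j\ge0$,*
$$\frac{|g^{(j)}(\chi_H(\varphi))|}{j!}\le\frac{\|g\|_H}{(\ell_H\Delta(\varphi))^j}. \tag{4}$$

*Proof.* First let $g$ have distinct interior nodes. Let $x=\chi_H(\varphi)$, with $\varphi\in(0,\pi)$, be different from all of them. Lemma 10 applies to $g[x,\cdot\,]=f[x_1,\dots,x_m,x,\cdot\,]$. Since $\chi_H$ is even and $2\pi$-periodic, it yields an interval $\Psi\subset[0,\pi]$ of length $\eta/2$ such that
$$|g[x,\chi_H(\psi)]|\ge\tfrac12\|g[x,\cdot\,]\|_H\qquad\text{for }\psi\in\Psi.$$

Choose $\psi\in\Psi$ with $|\psi-\varphi|\ge\eta/4$. Let $\varphi'$ lie between $\varphi$ and $\psi$, at distance $\eta/4$ from $\varphi$. The sum $\sin\varphi+\sin\varphi'$ is at least $\sin\varphi$, and also at least $\sin(\eta/4)\ge\eta/5$. It is therefore at least $(\sin\varphi+\eta)/6$. By concavity of the sine on $[0,\pi]$,
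$$|\cos\psi-\cos\varphi|\ge\frac\eta8(\sin\varphi+\sin\varphi')\ge\frac{\eta(\sin\varphi+\eta)}{48}\ge4\Delta(\varphi).$$
Consequently,
$$\|g[x,\cdot\,]\|_H\le\frac{4\|g\|_H}{|x-\chi_H(\psi)|}\le\frac{\|g\|_H}{\ell_H\Delta(\varphi)}.$$
Iterating with distinct interior points $y_i=\chi_H(\varphi_i)$ that avoid the nodes gives
$$\|g[y_1,\dots,y_j,\cdot\,]\|_H\le\|g\|_H\prod_{i=1}^j\frac1{\ell_H\Delta(\varphi_i)}. \tag{5}$$

Take $g=f$ and $H=\mathcal I$. Since $\Delta\ge\eta^2/200$, the divided differences of $f$ of each order are bounded, and so $f\in C^\infty(\mathcal I)$. Divided differences of $f$ are then continuous in all their arguments. Hence (5) holds for arbitrary nodes in $\mathcal I$ and arbitrary $y_i\in H$. Setting every $y_i$ and the last argument equal to $\chi_H(\varphi)$ gives (4). ∎

*Proof of Theorem 3.* Taking $j=1$ in (4) gives
$$\ell_H\|g'\|_H\le\Gamma_0\|g\|_H,\qquad\Gamma_0:=200/\eta^2=80000B^2, \tag{6}$$
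for every $H$. The case $H=\mathcal I$ is the first claim.

Next, (4) with $H=\mathcal I$ shows that $g$ is real analytic on $\mathcal I$. Its Taylor series at $\cos\varphi$ converges in the disc of radius $\Delta(\varphi)$, and is bounded by $2\|g\|_{\mathcal I}$ on the disc of radius $\Delta(\varphi)/2$. These series agree on overlaps by the identity theorem. For $|\tau|\le\delta=\eta/800$,
$$|\cos(\varphi+i\tau)-\cos\varphi|\le\tau^2+2|\tau||\sin\varphi|\le\Delta(\varphi)/2 .$$
So the smaller discs cover $\mathcal E_\delta$. ∎

## B Proof of Theorem 4

### B.1 Relative approximation implies near optimality

**Lemma 12.** *Let $f\in C^\infty(\mathcal I)$. Suppose that for every $g\in\mathcal G(f)$ there is $v\in\mathcal P_D$ with $|g-v|\le|g|/4$ on $\mathcal I$. Then Lanczos-FA is $(1,D+1)$-optimal for $f$.*

*Proof.* Let $m=k-D-1\ge1$, and let $\mu$ be the spectral measure. If $\mu$ has at most $k$ atoms, Lanczos-FA is exact. Otherwise, let $p$ attain $\mathsf{opt}_m$ and put $E=f-p$. Then $E$ is $\mu$-orthogonal to $\mathcal P_{m-1}$.

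The function $E$ has at least $m$ distinct zeros in $\mathcal I$. If it did not, some $u\in\mathcal P_{m-1}$ with the same sign changes would satisfy $Eu>0$ away from the zeros of $E$. This would give $\int Eu\,d\mu>0$, contradicting orthogonality. So $E=\omega g$ as in (1).

Put $w=\omega v\in\mathcal P_{k-1}$. On $\mathcal I$ we have
$$|E-w|\le\tfrac14|E|,\qquad|E-w|\le\tfrac13|w|,\qquad|w|\le\tfrac54|E|.$$
Lanczos-FA is linear in $f$ and exact for $p+w$, so its error for $f$ equals its error for $E-w$. Exactness for $w$ gives $\|w(\mathbf T)\mathbf Q^{\mathsf T}\mathbf b\|_2=\|w\|_\mu$. Since the eigenvalues of $\mathbf T$ lie in $\mathcal I$,
$$\begin{aligned}\|f(\mathbf A)\mathbf b-\mathsf{lan}_k(f)\|_2&\le\|E-w\|_\mu+\|(E-w)(\mathbf T)\mathbf Q^{\mathsf T}\mathbf b\|_2\\&\le\tfrac14\|E\|_\mu+\tfrac13\|w\|_\mu\le\tfrac23\,\mathsf{opt}_m .\qquad∎\end{aligned}$$

### B.2 Constructing a relative approximation

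**Lemma 13.** *Let $N\ge38$ be even, let $h=2\pi/N$, and let $L\ge1$. Let $F$ be $2\pi$-periodic, analytic, and bounded by $1$ on the strip $|\operatorname{Im}\varphi|\le6h$. Suppose every closed real interval of length $h$ contains a point where $|F|\ge e^{-L}$. Then there is a trigonometric polynomial $V$ of degree $O(NL\log N)$ with $|F-V|\le|F|/4$ on $\mathbb R$. The implied constant is absolute.*

*Proof.* We interpolate $F$ on a grid of high multiplicity, after moving some of the interpolation points onto the zeros of $F$.

*Counting zeros.* Let $t_l=lh$ for $l\in\mathbb Z/N\mathbb Z$. Choose real $\varphi_l$ with $|\varphi_l-t_l|\le h/2$ and $|F(\varphi_l)|\ge e^{-L}$. List the zeros $z_1,z_2,\dots$ of $F$ in $|\operatorname{Im}z|\le2h$, modulo $2\pi$ and with multiplicity. Assign each zero $z$ to a grid point $t(z)$ nearest to $\operatorname{Re}z$.

The zeros assigned to $t_l$ lie within $3h$ of $\varphi_l$. Jensen's formula on the disc of radius $6h$ about $\varphi_l$ shows that there are at most $L/\log2\le2L$ of them.

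*The node polynomial.* For an integer $J\ge2L$, put
$$W(\varphi)=\sin^J(N\varphi/2)\,R(\varphi),\qquad R(\varphi)=\prod_j\frac{\sin((\varphi-z_j)/2)}{\sin((\varphi-t(z_j))/2)}.$$
The factor $\sin^J(N\varphi/2)$ cancels all the denominators. Also, $R$ is $2\pi$-periodic and bounded as $\operatorname{Im}\varphi\to\pm\infty$. So $W$ is a trigonometric polynomial of degree at most $NJ/2$, and it vanishes at the $z_j$ with at least their multiplicities.

Let $|\operatorname{Im}\varphi|\in\{3h,6h\}$, and suppose $t(z_j)$ is at cyclic distance $dh$ from the grid point nearest $\operatorname{Re}\varphi$. The segment from $t(z_j)$ to $z_j$ has length at most $3h$. For $z$ on this segment, $|\cot((\varphi-z)/2)|=O(1/((1+d)h))$. Integrating, the logarithm of the modulus of the $j$th factor of $R$ is $O(1/(1+d))$. Summing over the zeros gives
$$\big|\log|R(\varphi)|\big|=O(L\log N).$$
Moreover, $|\sin(N\varphi/2)|$ is at most $\cosh3\pi$ when $|\operatorname{Im}\varphi|=3h$, and at least $\sinh6\pi$ when $|\operatorname{Im}\varphi|=6h$. Hence
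$$|W(\varphi)/W(\zeta)|\le e^{-9J+O(L\log N)}\qquad\text{for }|\operatorname{Im}\varphi|=3h,\ |\operatorname{Im}\zeta|=6h. \tag{7}$$

*Interpolation.* Let $\gamma$ consist of one period of each line $\operatorname{Im}\zeta=\pm6h$, oriented as the boundary of the strip. Define
$$V(\varphi)=\frac1{4\pi i}\int_\gamma F(\zeta)\,\frac{W(\zeta)-W(\varphi)}{W(\zeta)}\cot\frac{\zeta-\varphi}2\,d\zeta .$$
The integrand is a trigonometric polynomial in $\varphi$ of degree at most $NJ/2$, and hence so is $V$. By Cauchy's formula, inside the strip,
$$F(\varphi)-V(\varphi)=\frac{W(\varphi)}{4\pi i}\int_\gamma\frac{F(\zeta)}{W(\zeta)}\cot\frac{\zeta-\varphi}2\,d\zeta .$$
Thus $F-V$ vanishes at the $z_j$, with multiplicity. When $|\operatorname{Im}\varphi|=3h$, the cotangent is $O(N)$. By (7), we can choose $J=O(L\log N)$ so that $|F-V|\le e^{-3L}/4$ on these two lines. By the maximum principle, the same bound holds between them.

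*From absolute to relative error.* Let $\Theta$ be the Blaschke product for the disc $|\varphi-\varphi_l|<2h$, formed from the zeros of $F$ in that disc. There, $F/\Theta$ is zero-free and bounded by $1$, and its modulus at the center is at least $e^{-L}$. Harnack's inequality gives $|F/\Theta|\ge e^{-3L}$ for $|\varphi-\varphi_l|\le h$.

The function $(F-V)/\Theta$ is analytic in the disc, and bounded by $e^{-3L}/4$ by the maximum principle. So $|F-V|\le|F|/4$ for $|\varphi-\varphi_l|\le h$. These discs cover a full period of the real line. ∎

Suppose $F(\varphi)$ is a positive multiple of $g(\cos\varphi)$, with $g$ real. Replacing $V$ by the real part of its even part preserves the inequality on $\mathbb R$. This gives a real algebraic polynomial $v$ of degree $O(NL\log N)$ with $|g-v|\le|g|/4$ on $\mathcal I$.

### B.3 Combining

*Proof of Theorem 4.* Clearly (b) implies (a), and Theorem 3 shows that (a) implies (c). For the remaining claims we apply Lemma 13 to
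$$F_g(\varphi):=\frac{g(\cos\varphi)}{2\|g\|_{\mathcal I}},\qquad g\in\mathcal G(f),\ g\ne0.$$
If $g=0$, we take $v=0$.

*(c) implies (b).* Let $\Gamma=\max\{1,\Gamma(f)\}$. If $g\in\mathcal G(f)$ and $y\in\mathcal I$, then $g[y,\cdot\,]\in\mathcal G(f)$ and
$$\|g[y,\cdot\,]\|_{\mathcal I}\le\|g'\|_{\mathcal I}\le\Gamma\|g\|_{\mathcal I}.$$
Iterating gives $\|g^{(j)}\|_{\mathcal I}/j!\le\Gamma^j\|g\|_{\mathcal I}$. So $g$ is analytic and bounded by $2\|g\|_{\mathcal I}$ within distance $1/(2\Gamma)$ of $\mathcal I$. For some $N$ depending only on $\Gamma$, every $F_g$ is therefore analytic and bounded by $1$ on the strip of Lemma 13.

By Montel's theorem, the $F_g$ form a normal family in the open strip. Every limit function has maximum modulus $1/2$ on $\mathbb R$, so none vanishes on an interval. Hence a single $L$ works for all $g$. Lemmas 13 and 12 now give (b).

*The bound on $s'$.* Assume (a). By Theorem 3, we may take $N=O(B)$ with $6h\le\delta$. It remains to bound $L$.

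Let $H'\subseteq H\subseteq\mathcal I$ be intervals with $|H'|\ge(1-\frac1{4\Gamma_0})|H|$. Every point of $H$ is within $\ell_H/(2\Gamma_0)$ of $H'$. So (6) gives $\|g\|_H\le\|g\|_{H'}+\frac12\|g\|_H$, that is, $\|g\|_H\le2\|g\|_{H'}$. Applying this along a nested sequence of intervals yields
$$\|g\|_{\mathcal I}\le2^{\lceil4\Gamma_0\log(2/|H|)\rceil}\,\|g\|_H\qquad\text{for every interval }H\subseteq\mathcal I.$$
The cosine maps each interval of length $h$ onto an interval of length at least $1-\cos(h/2)\ge h^2/10$. We may therefore take $L=O(\Gamma_0\log N)=O(B^2\log(2B))$. Lemmas 13 and 12 give
$$s'=O(NL\log N)=O(B^3\log^2(2B)).\qquad∎$$

## C Proof of Theorem 6

### C.1 Holonomic functions

We count zeros by the method of Voorhoeve [16]. See [11] for the complex Rolle theorem, and [3] for zero estimates for solutions of linear differential equations.

For $u$ analytic and zero-free on a segment $S\subset\mathbb C$, let $\operatorname{Var}_S(u)$ be the total variation of $\arg u$ along $S$. It is subadditive under products and unchanged under $u\mapsto1/u$. We set $\operatorname{Var}_S(0)=0$.

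**Lemma 14** ([16, 11]). *Suppose $u$ is analytic and zero-free on $S$, and $u'$ is either zero-free on $S$ or identically zero. Then $\operatorname{Var}_S(u)\le\operatorname{Var}_S(u')+\pi$.*

*Proof.* The case $u'\equiv0$ is trivial. Otherwise, let a dot denote the derivative in arclength, and take continuous branches $\theta=\arg u$ and $\psi=\arg(\dot u/u)$. Then $\dot\theta=|\dot u/u|\sin\psi$ and $\theta+\psi=\arg\dot u$. Put $\Lambda(\psi)=\operatorname{dist}(\psi,2\pi\mathbb Z)\in[0,\pi]$. Almost everywhere on $S$,
$$|\dot\theta|=(\dot\theta+\dot\psi)\operatorname{sign}(\sin\psi)-\tfrac{d}{dt}\Lambda(\psi).$$
Integrating proves the claim. ∎

**Lemma 15.** *Let $f$ be holonomic and analytic near $\mathcal I$. There are an open rectangle $U\supset\mathcal I$ and an integer $K\ge1$ with the following property. For every $m\ge0$ and every complex polynomial $P\ne f$ of degree at most $m$, the function $f-P$ has at most $m+K$ zeros in $U$, counted with multiplicity.*

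*Proof.* Write the equation as $\mathcal Lf=0$, where $\mathcal L=\sum_{j=0}^ra_j\partial^j$, with $r\ge1$, $a_r\not\equiv0$ and $\deg a_j\le D$. Choose a rectangle $U\supset\mathcal I$ such that $f$ is analytic near $\overline U$ and $a_r$ has no zeros on $\partial U$.

On a thin convex neighborhood of each side $S$, the equation has a fundamental system of analytic solutions. Let $W_j$ be the Wronskian of the first $j$ of them, with $W_0=1$. The classical factorization [13] reads
$$\mathcal L=w_r\,\partial\,w_{r-1}\,\partial\cdots\partial\,w_0,$$
where
$$w_0=\frac1{W_1},\qquad w_j=\frac{W_j^2}{W_{j-1}W_{j+1}}\quad(0<j<r),\qquad w_r=\frac{a_rW_r}{W_{r-1}}.$$
After moving the sides slightly, no $w_j$ has a zero or pole on its side. The quantities $\operatorname{Var}_S(w_j)$ then stay bounded under all sufficiently small enlargements of $U$. None of these choices depends on $P$.

Near each side, put $y_0=f-P$ and $y_j=(w_{j-1}y_{j-1})'$. Then $w_ry_r=-\mathcal LP$, which is a polynomial of degree at most $m+D$. Enlarge $U$ by an arbitrarily small amount, so that each $y_j$ is either identically zero or zero-free on its side. Lemma 14 gives
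$$\operatorname{Var}_S(y_{j-1})\le\operatorname{Var}_S(w_{j-1})+\operatorname{Var}_S(y_j)+\pi .$$
Hence $\operatorname{Var}_S(f-P)\le\operatorname{Var}_S(\mathcal LP)+O(1)$, uniformly in $P$.

Around a convex curve, the argument of a linear factor has total variation at most $2\pi$. Summing over the four sides therefore bounds the variation of $\arg(f-P)$ by $2\pi(m+D)+O(1)$. The argument principle completes the proof. ∎

A function is *$K$-valent* in a domain if it takes each complex value at most $K$ times there. We use the following theorem of Biernacki [2], in the form given in [9, Theorem 2.2]. If $\sum c_jz^j$ is analytic and $K$-valent in the unit disc, then
$$|c_j|\le A_K\,j^{2K}\max_{1\le i\le K}|c_i|\qquad(j>K), \tag{8}$$
where $A_K$ depends only on $K$. The idea of dividing out known zeros to obtain a multivalent quotient also appears in [9].

*Proof of Theorem 6(i).* Let $g\in\mathcal G(f)$ be nonconstant, with $f-p=\omega g$ as in (1). For $a\in\mathbb C$,
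$$\omega\cdot(g-a)=f-(p+a\omega).$$
By Lemma 15, the right side has at most $m+K$ zeros in $U$, and $\omega$ accounts for $m$ of them. Thus $g$ is $K$-valent in $U$, whatever its nodes.

Compose $g$ with a fixed conformal map from the unit disc onto $U$. Scale $g$ so that the Taylor coefficients of the composition satisfy $\max_{0\le i\le K}|c_i|=1$. By (8), the scaled functions are locally uniformly bounded in $U$, so $\|g'\|_{\mathcal I}$ is uniformly bounded.

By the normalization, no locally uniform limit of these functions is identically zero. Montel's theorem and the identity theorem then show that $\|g\|_{\mathcal I}$ is bounded away from zero. Hence $\Gamma(f)<\infty$, and Theorem 4 applies. ∎

### C.2 Meromorphic functions

*Proof of Theorem 6(ii).* Let $z_0$ be a pole. Choose $\rho>|z_0|+2$ so that no pole has modulus $\rho$. Write $f=r+u$, where $u$ is analytic on $|z|\le\rho$ and $r$ is the sum of the principal parts of $f$ in that disc. In lowest terms, $r=P_1/P_2$ with $\deg P_1<\deg P_2=q$. Thus $P_2(z_0)=0\ne P_1(z_0)$.

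Fix $m$ nodes, and let $p$ be the interpolant of $r$ at them. Then $P_1-pP_2=\omega S$ for a polynomial $S$ of degree less than $q$, and
$$r[x_1,\dots,x_m,\cdot\,]=S/P_2 .$$
Evaluating at $z_0$ gives
$$|S(z_0)|=\frac{|P_1(z_0)|}{|\omega(z_0)|}\ge|P_1(z_0)|\,(|z_0|+1)^{-m}.$$
The functions $S/P_2$ lie in a fixed space of dimension $q$. So there are constants $c_1,c_2>0$, independent of $m$ and the nodes, with
$$\|S/P_2\|_{\mathcal I}\ge c_1(|z_0|+1)^{-m},\qquad\|(S/P_2)'\|_{\mathcal I}\le c_2\|S/P_2\|_{\mathcal I}.$$

On the other hand,
$$u[x_1,\dots,x_m,x]=\frac1{2\pi i}\oint_{|z|=\rho}\frac{u(z)\,dz}{\omega(z)(z-x)} .$$
This function and its derivative are $O((\rho-1)^{-m})$ on $\mathcal I$. Since $\rho-1>|z_0|+1$, the rational part dominates for large $m$. So $\|g'\|_{\mathcal I}/\|g\|_{\mathcal I}$ is uniformly bounded over all $g\in\mathcal G(f)$ with sufficiently many nodes.

For each of the finitely many remaining $m$, the function $g$ is never identically zero, because $f$ is not a polynomial. The ratio is then a continuous function of the nodes on the compact set $\mathcal I^m$, so it is bounded. Hence $\Gamma(f)<\infty$, and Theorem 4 applies. ∎

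## D Proof of Theorem 7

Since $|T_n(z)|\le(2|z|+1)^n$, the series converges locally uniformly in $\mathbb C$, and $f$ is entire.

Fix $j\ge3$, and put $n=j!=2k+2$ and $a=e^{-n^2}$. Let $p$ be the sum of the first $j-1$ terms of the series. Its degree is $(j-1)!\le k$. Bounding the tail gives
$$\|f-p-aT_n\|_{\mathcal I}<a/4 .$$
So $f-p$ takes both values $\pm a/2$ in each of the $n$ open intervals between consecutive extrema of $T_n$ on $\mathcal I$. Choose one point in each interval, $y_1<\dots<y_n$, with
$$(f-p)(y_i)=(-1)^ia/2 .$$

The divided difference at $y_1,\dots,y_n$ annihilates $\mathcal P_{n-2}=\mathcal P_{2k}$, and its weights $1/\prod_{l\ne i}(y_i-y_l)$ alternate in sign. Weights of this kind also appear in the worst-case constructions of [10, 1, 5]. Let $\mu$ carry the absolute values of these weights on the points with even index, and let $\tilde\mu$ carry them on the points with odd index. Then $\mu$ and $\tilde\mu$ agree on $\mathcal P_{2k}$.

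On the two instances given by Lemma 8,
$$f(\mathbf A)\mathbf b=p(\mathbf A)\mathbf b+\tfrac a2\mathbf b,\qquad f(\tilde{\mathbf A})\mathbf b=p(\tilde{\mathbf A})\mathbf b-\tfrac a2\mathbf b .$$
Both instances therefore have $\mathsf{opt}_{(j-1)!+1}=0$. Since $p(\mathbf A)\mathbf b=p(\tilde{\mathbf A})\mathbf b$, the correct answers differ by $a\mathbf b\ne\mathbf 0$. The algorithm returns the same vector on both instances, so it is not exact on at least one of them.

Finally, $k/(j-1)!\to\infty$ as $j\to\infty$. For any $c>0$ and all large $j$, we thus have $(j-1)!<ck$. The right side of the guarantee in Theorem 7 is then zero on this instance, while the left side is positive. ∎
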